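# A Sharp Threshold at Half Temperature: Tempering Separated Gaussian Mixtures with Randomly Assigned Weights from High-Precision Diffusion Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-temperature sampling asks a diffusion model of $p_0$ for samples from $p_0^{1/\tau^2}$, where $\tau<1$. When the data has $N$ modes, reweighting ordinary samples can require $N^{1-\tau^2}$ of them, and $N$ may be exponential in the dimension. We determine the optimal exponent for well-separated mixtures of $N$ spherical Gaussians of equal width. The centers and weights are arbitrary, and the weights are assigned to the centers uniformly at random.

Given scores accurate to polynomially many bits at every input, a training-free algorithm samples the tempered distribution for every $\tau^2\ge 1/2$. Its time is polylogarithmic in $N$ and the inverse width, and polynomial in the dimension, inverse separation and inverse error. For $\tau^2<1/2$, the optimal exponent of $N$ is $1-2\tau^2$: the algorithm comes arbitrarily close to it, and even exact scores cannot improve it. High precision is necessary, since tolerating denoiser error $\delta$ forces $\Omega(\delta N^{1-\tau^2})$ queries. The upper bound also holds for every assignment of weights if the centers are nearly orthogonal or the target has few modes.

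## 1 Introduction

Diffusion models for molecules and proteins are routinely sampled at reduced temperature [Ingraham et al., 2023, Geffner et al., 2025]. Ni et al. [2026] formulate the goal as sampling $p_0^{(\tau)}\propto p_0^{1/\tau^2}$ with the pretrained score. They show that the tempered score is close to a multiple of the pretrained one at low noise, where the denoising posterior is strongly log-concave.

That result concerns the shape of a single mode. Mode probabilities are decided at higher noise, where the posterior is multimodal, and there cooling faces a search problem. One mode of weight about $N^{\tau^2-1}$ can dominate the tempered distribution, although the model almost never generates it. Importance resampling needs about $N^{1-\tau^2}$ samples to see this mode once.

We show that precise scores can avoid this search, and we identify the temperature at which they stop being able to. Our starting point is the identity behind the analysis of Ni et al.: the tempered posterior is a power of the pretrained posterior. A mode that dominates the tempered posterior is therefore heavy in the $\ell_{1/\tau^2}$ norm of the pretrained one. When $\tau^2\ge1/2$, it is also heavy in $\ell_2$. Such modes can be found by Fourier hashing, and precise scores supply the Fourier coefficients through analytic continuation.

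A second idea is needed because the target may have exponentially many modes, none of them heavy. We follow an ordinary sampling trajectory and scan its tempered posterior at every step. Rare modes become heavy for a short time as the trajectory passes them. Accepting each mode at its first appearance, with a likelihood-ratio weight, produces the correct probabilities.

The paper makes three contributions, all for separated spherical Gaussian mixtures of equal width.

(1) **Access to the tempered posterior.** With high-precision scores and $\tau^2\ge1/2$, its heavy modes can be listed in time polylogarithmic in $N$, for all centers and weights.

(2) **A training-free sampler.** With the same precision, we obtain a total variation guarantee for every geometry and every list of weights, on average over their assignment.

(3) **Matching lower bounds.** For every geometry, the exponent $(1-2\tau^2)_+$ is optimal, and low precision raises it to at least $1-\tau^2$.

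**Table 1:** Dependence of the cost on $N$ for randomly assigned weights, omitting polynomial factors in the other parameters and in $\log N$. Here $\kappa>0$ is any fixed constant.

| Score access | $1/2\le\tau^2<1$ | $\tau^2<1/2$ |
|---|---|---|
| High precision, upper bound | $1$ | $N^{(1+\kappa)(1-2\tau^2)}$ |
| Exact, lower bound | $1$ | $N^{1-2\tau^2}$ |
| Error $\delta$, lower bound | $\delta N^{1-\tau^2}$ | $\delta N^{1-\tau^2}$ |

## 2 A Sampling Framework from a Posterior Perspective

The data distribution is
$$p_0=\sum_{i=1}^N w_i\,\mathcal N(c_i,s^2I_d),\qquad |c_i|\le1,\qquad |c_i-c_j|\ge\Delta\quad(i\ne j),$$
with $N\ge3$ and $0<s\le\Delta\le1$. The algorithm knows $N,d,\Delta,s$, but neither the centers nor the weights. Fix $\tau\in(0,1)$ and put
$$\alpha=\tau^{-2},\qquad Z=\sum_iw_i^\alpha,\qquad \pi_i=w_i^\alpha/Z.$$

For $y\in\mathbb R^d$ and $u\ge0$, define
$$\Lambda(y,u)=\sum_iw_ie^{\langle y,c_i\rangle-u|c_i|^2/2},\qquad \nu_i(y,u)=\frac{w_ie^{\langle y,c_i\rangle-u|c_i|^2/2}}{\Lambda(y,u)},\qquad m=\sum_i\nu_ic_i.$$
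The score of $p_0*\mathcal N(0,\sigma^2I)$ at $x$ is $u(m(ux,u)-x)$, where $u=1/(s^2+\sigma^2)$. A score query is thus a query to the denoiser $m$ with $0<u\le s^{-2}$. A model is **$\delta$-accurate** if it returns $m$ within Euclidean distance $\delta$ at every such input. Cost counts both queries and real arithmetic operations.

Fix $\kappa\in(0,1]$. Constants depend only on $\tau$ and $\kappa$. For an error $\varepsilon\le1/10$ and a parameter $\Gamma\ge2$, put $L=\log(Nd\Gamma/(s\varepsilon))$. We use two assumptions, with $c_0$ small and $C_0$ large:

**(A1) Separation:** $s\sqrt L\le c_0\Delta$.

**(A2) Precision:** the model is $\delta$-accurate with $\delta=e^{-C_0L/\Delta}$.

Under (A1), $p_0^{(\tau)}$ is within total variation $\varepsilon$ of $\sum_i\pi_i\mathcal N(c_i,\tau^2s^2I)$ (Lemma A.3). The task is therefore to draw a center from $\pi$. Our cost bound is
$$\mathcal T=N^{(1+\kappa)(1-2\tau^2)_+}\cdot\mathrm{poly}(d,\Gamma,L,1/\Delta,1/\varepsilon).$$

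### 2.1 Construction of the Tempered Posterior

We index the reverse process by the inverse noise variance $v$. Let $B$ be a standard Brownian motion in $\mathbb R^d$. Three processes appear in the analysis:

(P1) the pretrained process $Y_v=vc_I+B_v$ with $I\sim w$, which has the law of the reverse SDE $\mathrm dY_v=m(Y_v,v)\,\mathrm dv+\mathrm dB_v$ started at zero [Eldan, 2013, El Alaoui and Montanari, 2022];

(P2) the tempered process $Y_v=vc_I+B_v$ with $I\sim\pi$, whose drift is not available;

(P3) the reference process, which follows (P1) or pure noise $Y=B$, each with probability $1/2$.

Given $I=i$, the path up to time $v$ has density
$$\psi_i(v)=e^{\langle Y_v,c_i\rangle-v|c_i|^2/2}$$
with respect to Brownian motion. Under (P2), the posterior of $I$ is $\pi_v(i)\propto w_i^\alpha\psi_i(v)$, and
$$w_i^\alpha\psi_i(v)=\big[\nu_i(y,u)\Lambda(y,u)\big]^\alpha\qquad\text{at }(y,u)=(\tau^2Y_v,\tau^2v).\tag{1}$$
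So $\pi_v$ is the normalized power $\nu^{(\tau)}\propto\nu^\alpha$ of a pretrained posterior.

### 2.2 Theoretical Analysis of Posterior Recovery

**Theorem 2.1 (Recovery of the Tempered Posterior).** *Assume (A1) and (A2). For every $y$ and every $0<u\le1/(2s^2)$, a randomized procedure of cost $\mathcal T$ returns a list of at most $3\Gamma$ distinct modes. Each listed mode always has its center within $\varepsilon s$ and $\log\nu_i(y,u)$ within $\varepsilon$. With probability at least $1-\varepsilon$, the list contains every mode with $\nu_i^{(\tau)}(y,u)\ge1/\Gamma$.*

In particular, the drift of (P2) can be approximated wherever its posterior is concentrated on a few modes. This holds even if the pretrained posterior puts almost all of its mass elsewhere.

### 2.3 Theoretical Analysis of Sampling

The density of (P2) with respect to (P3), up to time $v$, is
$$D_v=\frac{2\sum_j\pi_j\psi_j(v)}{1+\sum_jw_j\psi_j(v)}.$$
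Define
$$\zeta(\Gamma)=\mathbb P_{\mathrm{(P2)}}\big(\text{no }v\ge0\text{ satisfies both }\pi_v(I)\ge1/\Gamma\text{ and }D_v\le\Gamma\big).$$
This is small when the tempered process starts to commit to its final mode before its path becomes unlikely under the reference.

**Theorem 2.2 (Tempered Sampling).** *Under (A1) and (A2), Algorithm 1 has cost $\mathcal T$, and its output law is within total variation $\varepsilon+\zeta(\Gamma)$ of $p_0^{(\tau)}$.*

Importance sampling needs the density ratio to be moderate at the end of the path. Theorem 2.2 needs this only at the moment of commitment, when the ratio can be exponentially smaller.

### 2.4 The Temperature Threshold

Fix any set of centers and any list of weights. Under **random assignment**, the two are matched by a uniformly random permutation. Total variation is computed for each assignment and then averaged.

**Theorem 2.3 (Upper Bound).** *There is $\Gamma=\mathrm{poly}(\log N,1/\Delta,1/\varepsilon)$ such that, for all centers and weights, random assignment gives $\mathbb E\,\zeta(\Gamma)\le\varepsilon$. Hence, under (A1) and (A2) with this $\Gamma$, Algorithm 1 has expected total variation error at most $2\varepsilon$ and cost*
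$$N^{(1+\kappa)(1-2\tau^2)_+}\cdot\mathrm{poly}\big(d,\log(N/s),1/\Delta,1/\varepsilon\big).$$

**Theorem 2.4 (Lower Bounds).** *Fix any $N\ge100$ centers, and assume (A1) with $\varepsilon=1/100$ and $\Gamma=2$. Suppose an algorithm, which may know the centers, makes at most $Q$ queries. Suppose its expected total variation error under random assignment is at most $1/10$ for every list of weights.*

*(a) Even with exact scores, $Q\ge cN^{1-2\tau^2}/(d\log N)$.*

*(b) If the guarantee holds for every $\delta$-accurate model, then $Q\ge c\,\delta N^{1-\tau^2}$.*

Physical temperature is proportional to $\tau^2$, so the threshold lies at half the temperature of the data. Part (b) shows that cost $N^{o(1)}$ requires $\Omega(\log N)$ bits of precision. Assumption (A2) uses $O(\log N)$ bits when $\Delta$ is constant and $d$, $1/s$, $1/\varepsilon$ are polynomial in $N$.

## 3 Sampling by Posterior Scanning

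### 3.1 Signed Denoisers

Shifting the input of a denoiser multiplies its posterior by a real exponential. Polynomial extrapolation from several shifts gives the effect of an imaginary exponential:
$$\widehat\nu(\xi)=\sum_j\nu_je^{\mathrm i\langle\xi,c_j\rangle}(1,c_j)\in\mathbb C^{1+d}.$$
Linear combinations of these values are posterior moments under complex filters. Random phases make the light modes cancel, so their contribution is governed by their $\ell_2$ norm. When one mode dominates a filter, the ratio of the first moment to the zeroth locates it. An ordinary low-noise denoising step then refines and verifies the location. This is the procedure of Theorem 2.1.

### 3.2 First-Appearance Acceptance

Set
$$V=8\Delta^{-2}\log\frac{2N}{\varepsilon},\qquad n=\Big\lceil CV\log\frac{N}{\Delta\varepsilon}\Big\rceil,\qquad v_k=\frac{kV}{n},\qquad K=\frac{e^2n\Gamma}{\varepsilon^2}.$$
The unknown normalizer $Z$ is replaced by a decreasing sequence of guesses $S$. As written, the algorithm has error $\zeta(\Gamma)+O(\varepsilon)$. The theorems run it with $\varepsilon$ divided by a constant.

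**Algorithm 1** Tempered Sampling by Posterior Scanning

For $S=1,\frac12,\frac14,\dots,2^{-\lceil\alpha\log_2N\rceil}$, perform $\lceil2K\log(1/\varepsilon)\rceil$ independent rounds. In each round, simulate (P3) and do the following for $k=1,\dots,n$.

1. If $|Y_{v_k}|>V+\sqrt{dV/\varepsilon}$, abandon the round.
2. Apply Theorem 2.1 at $(y,u)=(\tau^2Y_{v_k},\tau^2v_k)$, with $e^2\Gamma$ in place of $\Gamma$.
3. For each mode $i$ listed for the first time in this round, compute $\hat a_i\in[(1-\varepsilon)a_i,a_i]$, where
$$a_i=\frac{2\,[\nu_i(y,u)\Lambda(y,u)]^\alpha}{SK\,(1+\Lambda(Y_{v_k},v_k))}.$$
4. If $\sum_i\hat a_i>1$, abandon the round. Otherwise select at most one of these modes, choosing $i$ with probability $\hat a_i$.
5. If a mode is selected, return a draw from $\mathcal N(\hat c_i,\tau^2s^2I)$, where $\hat c_i$ is its listed center.

If no round selects a mode, return $0$.

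## 4 Representative Landscapes

**Random energies.** Let $w_i\propto e^{-E_i/T}$ with independent, identically distributed energies. This is the random energy model [Derrida, 1981], a standard idealization of rugged protein landscapes [Bryngelson and Wolynes, 1987]. The weights are exchangeable, so Theorem 2.3 applies to every energy distribution.

For example, take all $2^d$ centers in $\{\pm d^{-1/2}\}^d$, a fixed error, and $s=c/d$ with $c$ small. Scores at temperature $T$ with $O(d^{3/2})$ bits of precision give samples at any fixed fraction in $[1/2,1)$ of that temperature, in time $\mathrm{poly}(d)$.

**Fixed assignments.** In the following two cases no randomness in the instance is needed.

**Proposition 4.1.** *The bound $\zeta(\Gamma)\le\varepsilon$ holds:*

*(a) with $\Gamma=\mathrm{poly}(\log N,1/\Delta,1/\varepsilon)$, if $\langle c_i,c_j\rangle\le\Delta^2/\log N$ for all $i\ne j$;*

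*(b) with $\Gamma=2M/\varepsilon$, if $\pi$ puts mass at least $1-\varepsilon/2$ on $M$ modes.*

Case (b) includes a native state that dominates the target but has exponentially small probability under $p_0$.

## 5 Conclusion

For separated spherical Gaussian mixtures of equal width with randomly assigned weights, the cost of cooling from high-precision scores has exponent $(1-2\tau^2)_+$ in the number of modes. Down to half the data temperature, the scores give efficient access to modes that the model almost never generates. Below that temperature, even exact scores require a positive power of $N$ for the worst list of weights.

## A Theoretical Proofs

Changing $\varepsilon$ or $\Gamma$ by a constant factor changes $L$ by at most a constant factor. The constants $c_0$ and $C_0$ are chosen after all others.

### A.1 From Scores to Fourier Coefficients

Write $\tilde c_i=(c_i,-|c_i|^2/2)$, so that $\nabla_{(y,u)}\log\Lambda=\sum_i\nu_i\tilde c_i$. Let $\operatorname{Var}(\nu)=\sum_i\nu_i|c_i-m|^2$.

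**Lemma A.1.** *Put $\delta_1=Cd\sqrt\delta$.*

*(a) Both $\operatorname{Var}(\nu)$ and $\nabla_{(y,u)}\log\Lambda$ can be computed within $\delta_1$ from $d+1$ queries.*

*(b) Let $z$ and $z+h$ lie in $\mathbb R^d\times[0,s^{-2}]$, and suppose $|\langle h,\tilde c_i\rangle|\le R$ for all $i$, where $R\ge1$. Then $\log\Lambda(z+h)-\log\Lambda(z)$ can be computed within $(1+|h|)\delta_1$ at cost $\mathrm{poly}(d,R,\log(1/\delta))$.*

*Proof.* (a) We have $\operatorname{Var}(\nu)=\sum_k\partial_{y_k}m_k$. Each $\partial_{y_k}^2m_k$ is a third central moment, of absolute value at most $2$. Finite differences with step $\sqrt\delta$ therefore have total error at most $3d\sqrt\delta$. The last coordinate of the gradient is $-(\operatorname{Var}(\nu)+|m|^2)/2$.

(b) Put $X_i=\langle h,\tilde c_i\rangle/R$ and $\nu=\nu(z)$. The required difference is $\int_0^Rf$, where
$$f(t)=\frac{\sum_i\nu_iX_ie^{tX_i}}{\sum_i\nu_ie^{tX_i}}.$$
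For $|\operatorname{Im}t|\le1$, the denominator has real part at least $\cos(1)\sum_i\nu_ie^{X_i\operatorname{Re}t}$. So $f$ is holomorphic and bounded by $2$ on this strip.

On an interval of length at most one, its Taylor polynomial of degree $2k-1$ at the midpoint has error at most $4\cdot4^{-k}$. Gauss–Legendre quadrature with $k$ nodes integrates this polynomial exactly. It has positive weights and interior nodes. By (a), each value of $f$ is known within $|h|\delta_1/R$. The total error is thus at most $8R4^{-k}+|h|\delta_1$. Take $k=O(\log(R/\delta))$. ∎

**Lemma A.2.** *Fix a constant $C$. Suppose $|\langle\xi,c_i\rangle|\le R=CL/\Delta$ for all $i$, and $|\xi|\le R\sqrt d$. Under (A2), $\widehat\nu(\xi)$ can be computed within $e^{-CL}$ at cost $\mathrm{poly}(d,L/\Delta)$.*

*Proof.* Let $M(t)=\sum_i\nu_ie^{t\langle\xi,c_i\rangle}(1,c_i)$, so that $\widehat\nu(\xi)=M(\mathrm i)$. For real $t\in[0,1]$,
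$$M(t)=\frac{\Lambda(y+t\xi,u)}{\Lambda(y,u)}\,\big(1,m(y+t\xi,u)\big).$$
Lemma A.1 gives this value within $O(e^R(1+|\xi|)\delta_1)$.

Interpolate at $t=j/k$ for $0\le j\le k$, where $k=\lceil10R\rceil$, and evaluate at $\mathrm i$. By the Hermite–Genocchi formula, the remainder is at most
$$\frac{2e^R(\sqrt2R)^{k+1}}{(k+1)!}\le2^{-k}.$$
The absolute values of the Lagrange coefficients sum to at most
$$\sum_{j=0}^k\frac{(\sqrt2k)^k}{j!\,(k-j)!}\le(2\sqrt2e)^k\le8^k.$$
The total error is $2^{-k}+e^{O(L/\Delta)}\sqrt\delta$, which is at most $e^{-CL}$ when $C_0$ is large. ∎

### A.2 Proof of Theorem 2.1

**(a) Reduction to $\ell_2$.** Monotonicity of norms and Hölder's inequality give $\|\nu\|_2^2\le N^{(1-2\tau^2)_+}\|\nu\|_\alpha^2$. If $\nu_i^{(\tau)}\ge1/\Gamma$, then $\nu_i\ge\|\nu\|_\alpha/\Gamma$. Therefore
$$\nu_i^2\ge\frac{\|\nu\|_2^2}{H}\ge\frac1{HN},\qquad H=\Gamma^2N^{(1-2\tau^2)_+}.\tag{2}$$

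**(b) Filters.** Choose a constant integer $q\ge40$ with $q\le(q/20)^{1+\kappa}$. Let $r$ be the least integer with $(q/20)^r\ge10^4H/\Delta^2$. Then $r=O(L)$ and $q^r=O((H/\Delta^2)^{1+\kappa})$.

Draw independent vectors
$$\xi_0\sim\mathcal N(0,2\Delta^{-2}(\log N)I),\qquad \xi_1,\dots,\xi_r\sim\mathcal N(0,9\Delta^{-2}I).$$
Let $F(\phi)=q^{-1}\sum_{a=0}^{q-1}e^{\mathrm ia\phi}$. For $b\in\{0,\dots,q-1\}^r$, define
$$\Phi_b(c)=e^{\mathrm i\langle\xi_0,c\rangle}\prod_{k=1}^rF\Big(\langle\xi_k,c\rangle-\frac{2\pi b_k}{q}\Big),\qquad G_b=\sum_j\nu_j\Phi_b(c_j)(1,c_j).$$
Expanding the product gives
$$G_b=q^{-r}\sum_{a\in\{0,\dots,q-1\}^r}e^{-2\pi\mathrm i\langle a,b\rangle/q}\;\widehat\nu\Big(\xi_0+\sum_ka_k\xi_k\Big).$$

Each of these $q^r$ frequencies is a centered Gaussian with covariance $O(L/\Delta^2)I$. By a union bound, all of them satisfy the hypotheses of Lemma A.2 with probability at least $3/4$, if $C$ is large. One fast Fourier transform then gives every $G_b$ within $e^{-CL}$.

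For each $b$, form a candidate $\hat c$ by dividing the last $d$ coordinates by the first and taking real parts. Discard it if it is undefined or if $|\hat c|>2$.

**(c) Every heavy mode produces a candidate.** Fix $i$ satisfying (2), and write $\|\phi\|$ for the distance to $2\pi\mathbb Z$. Choose each $b_k$, as a function of $\xi_k$, so that $\|\langle\xi_k,c_i\rangle-2\pi b_k/q\|\le\pi/q$. Since $|F|\ge2/\pi$ on this range,
$$|\nu_i\Phi_b(c_i)|\ge\nu_i(2/\pi)^r.$$

For $j\ne i$, put $\theta=\langle\xi_k,c_j-c_i\rangle$. The inequality $|F(\phi)|\le\min\{1,\pi/(q\|\phi\|)\}$ bounds the $k$th factor of $\Phi_b(c_j)$ by $\min\{1,2\pi/(q\|\theta\|)\}$. The variable $\theta$ is Gaussian with variance at least $9$, so its density modulo $2\pi$ is at most $1/\pi$. This bound therefore has second moment at most $8/q$. The factors are independent, so
$$\mathbb E|\Phi_b(c_j)|^2\le(8/q)^r.$$

For $j\ne j'$, we have $|\mathbb Ee^{\mathrm i\langle\xi_0,c_j-c_{j'}\rangle}|\le1/N$. Thus, for vectors $z_j$ independent of $\xi_0$,
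$$\mathbb E_{\xi_0}\Big|\sum_jz_je^{\mathrm i\langle\xi_0,c_j\rangle}\Big|^2\le\sum_j|z_j|^2+\frac1N\Big(\sum_j|z_j|\Big)^2\le2\sum_j|z_j|^2.$$
Using $|(1,c_j)|^2\le2$, inequality (2) and $2\pi^2<20$, we obtain
$$\mathbb E\big|G_b-\nu_i\Phi_b(c_i)(1,c_i)\big|^2\le4(8/q)^rH\nu_i^2\le4\cdot10^{-4}\Delta^2\nu_i^2(2/\pi)^{2r}.$$

By Markov's inequality, the error is at most $0.04\Delta\nu_i(2/\pi)^r$ with probability at least $3/4$. On the event in (b), the numerical error is at most $0.01\Delta\nu_i(2/\pi)^r$ for large $C$. So with probability at least $1/2$, the candidate satisfies $|\hat c-c_i|\le\Delta/4$. After $\lceil\log_2(N/\varepsilon)\rceil$ repetitions, every heavy mode has such a candidate with probability at least $1-\varepsilon$.

**(d) Verification.** Put $\eta=e^{-CL}$ and $\lambda=4\Delta^{-2}\log(8\sqrt{HN}/\eta)$. By (A1), $u+\lambda\le s^{-2}$. For each candidate, consider
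$$\nu'=\nu(y+\lambda\hat c,u+\lambda),\qquad \nu'_j\propto\nu_je^{-\lambda|c_j-\hat c|^2/2}.$$
Accept the candidate if the estimate of $\operatorname{Var}(\nu')$ is at most $\eta$. By (A2), $\delta_1\le\eta/2$.

If $i$ is heavy and $|\hat c-c_i|\le\Delta/4$, then
$$1-\nu_i'\le\sqrt{HN}\,e^{-\lambda\Delta^2/4}=\eta/8.$$
Hence $\operatorname{Var}(\nu')\le\eta/2$, and the candidate is accepted.

Conversely,
$$\operatorname{Var}(\nu')=\tfrac12\sum_{j,k}\nu'_j\nu'_k|c_j-c_k|^2\ge\tfrac12\Delta^2\big(1-\max_j\nu'_j\big).$$
Every accepted candidate therefore has a mode $i$ with $\nu_i'\ge1-4\eta/\Delta^2$. The denoiser at this point returns $c_i$ within $9\eta/\Delta^2$. Its weight follows from Lemma A.1(b) and
$$\log\nu_i=\log\nu'_i+\log\frac{\Lambda(y+\lambda\hat c,u+\lambda)}{\Lambda(y,u)}-\lambda\Big(\langle\hat c,c_i\rangle-\frac{|c_i|^2}{2}\Big).$$
Replacing $\log\nu_i'$ by zero and $c_i$ by its estimate gives total error $O(\lambda\eta/\Delta^2)$. For large $C$, the center error is at most $\varepsilon s$, and the log-weight error is at most $\min\{\varepsilon,\tau^2/2\}$.

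**(e) The final list.** Sort the accepted modes by decreasing estimated weight. Keep an entry if it is farther than $\Delta/2$ from all entries already kept, and stop after $\lfloor3\Gamma\rfloor$ entries.

Any mode ranked above a required mode has tempered posterior probability at least $1/(e\Gamma)$. There are at most $e\Gamma$ modes of that size, so no required mode is lost. The total cost is $q^r\,\mathrm{poly}(d,\Gamma,L/\Delta)$. ∎

### A.3 Proof of Theorem 2.2

**Lemma A.3.** *Under (A1), $p_0^{(\tau)}$ is within total variation $\varepsilon$ of $\sum_i\pi_i\mathcal N(c_i,\tau^2s^2I)$. A draw from component $i$ has nearest center $c_i$ with probability at least $1-\varepsilon$.*

*Proof.* Let $f_i$ be the $i$th weighted component density of $p_0$, and let $\mathcal V_i$ be the Voronoi cell of $c_i$. The law $\mathcal N(c_i,\tau^2s^2I)$ is proportional to $f_i^\alpha$. It gives $\mathcal V_i^c$ probability at most $Ne^{-\alpha\Delta^2/(8s^2)}$, which proves the second claim.

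Write $p_0=\sum_if_i1_{\mathcal V_i}+\sum_if_i1_{\mathcal V_i^c}$. Minkowski's inequality gives
$$\|p_0\|_\alpha\le\big(1+N^2e^{-\Delta^2/(8s^2)}\big)\Big(\sum_i\|f_i\|_\alpha^\alpha\Big)^{1/\alpha}.$$
Also $p_0^\alpha\ge\sum_if_i^\alpha$ pointwise. The two normalized densities therefore differ in total variation by at most $\alpha N^2e^{-\Delta^2/(8s^2)}\le\varepsilon$. ∎

**Lemma A.4.** *Under (P2), each of the following fails with probability at most $\varepsilon$:*

*(i) $\pi_V(I)\ge1/2$;*

*(ii) every $\log\psi_j$ oscillates by at most $1$ on every interval $[v_{k-1},v_k]$;*

*(iii) after reaching $\Gamma/\varepsilon$, the process $D$ never falls to $\Gamma$;*

*(iv) $\sup_{v\le V}|Y_v|\le V+\sqrt{dV/\varepsilon}$.*

*Proof.* For (i), the inequality $x/(1+x)\le\sqrt x$ gives
$$1-\pi_V(i)\le\sum_{j\ne i}\sqrt{\frac{\pi_j\psi_j}{\pi_i\psi_i}}.$$
Given $I=i$, the mean of $\sqrt{\psi_j/\psi_i}$ is $e^{-V|c_i-c_j|^2/8}$. Since $\sum_{i,j}\sqrt{\pi_i\pi_j}\le N$, we get $\mathbb E[1-\pi_V(I)]\le Ne^{-V\Delta^2/8}=\varepsilon/2$. Apply Markov's inequality.

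For (ii), given $I$, each $\log\psi_j$ is a Brownian motion with variance rate at most $1$ and drift of size at most $3/2$. A union bound gives failure probability at most $4Nn\,e^{-n/(32V)}\le\varepsilon$.

For (iii), $1/D$ is a positive martingale under (P2). Apply the maximal inequality from the first time $D$ reaches $\Gamma/\varepsilon$.

Claim (iv) is Doob's inequality for $|B_v|^2$. ∎

On (ii), both $\pi_v(I)$ and $D_v$ change by a factor of at most $e^2$ within a grid interval. Take a time $v$ with $\pi_v(I)\ge1/\Gamma$ and $D_v\le\Gamma$, and round $\min\{v,V\}$ up to a positive grid time. With probability at least $1-\zeta(\Gamma)-4\varepsilon$, claim (iv) holds and some $k\ge1$ satisfies
$$\pi_{v_k}(I)\ge\frac1{e^2\Gamma},\qquad \max_{j\le k}D_{v_j}\le\frac{e^2\Gamma}{\varepsilon}.\tag{3}$$

**Implementation.** By (A1), $V\le1/(2s^2)$, so all queries are allowed. Since $\Lambda(0,0)=1$, Lemma A.1 computes both values of $\Lambda$ in step 3. Together with Theorem 2.1 at accuracy $\varepsilon/C$, this gives $\log a_i$ within $\varepsilon/2$. Multiplying the estimate by $e^{-\varepsilon/2}$ gives $\hat a_i$. Repeated modes are recognized by their centers.

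The denoiser is bounded by $1$ and is $1$-Lipschitz in each of $y$ and $u$. By Girsanov's theorem, an Euler scheme for (P1) with step $h\le1$ has KL error $O(V(\delta^2+dh))$. We evaluate the time argument at the right endpoint of each step, which avoids $u=0$. The number of rounds is polynomial, so an inverse-polynomial $h$ makes the total variation error over all rounds at most $\varepsilon$. We may therefore analyze exact paths. The total cost is $\mathcal T$.

**One round.** Suppose $S\ge Z$. Let $A_{i,k}$ be the event that the round reaches step $k$, lists $i$ there for the first time, and is not abandoned at that step. These events are disjoint in $k$. Each depends only on the path up to $v_k$ and on independent coins.

Let $\mathbb P_i$ describe a round run on the path $vc_i+B_v$. By (1),
$$a_i=\frac{Z\pi_i}{SK}\cdot\frac{2\psi_i(v_k)}{1+\sum_jw_j\psi_j(v_k)}.$$
The second factor is the density of $\mathbb P_i$ with respect to (P3) up to time $v_k$. Therefore
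$$\sum_k\mathbb E_{\mathrm{(P3)}}\big[a_i1_{A_{i,k}}\big]=\frac{Z\pi_i}{SK}\,\mathbb P_i\Big(\bigcup_kA_{i,k}\Big).$$
So the round selects $i$ with probability $Z\pi_i\rho_i/(SK)$, for a number $\rho_i$ satisfying
$$(1-\varepsilon)\,\mathbb P_i\Big(\bigcup_kA_{i,k}\Big)\le\rho_i\le1.$$

To bound the average of $\rho_i$, run the round on (P2), and suppose that (3) and (iv) hold. At each step $j\le k$, the total selection probability is at most $D_{v_j}/K\le\varepsilon/n$. The round is thus not abandoned by step $k$, and it reaches that step with probability at least $1-\varepsilon$. It lists $I$ there with probability at least $1-\varepsilon$, in which case some $A_{I,j}$ has occurred. Hence
$$\sum_i\pi_i\rho_i\ge1-\zeta(\Gamma)-7\varepsilon.\tag{4}$$

**All rounds.** Couple each round having $S\ge Z$ with an ideal round that selects $i$ with probability $Z\pi_i/(SK)$. Since $\rho_i\le1$, we can arrange that the actual round selects $i$ only if the ideal round does.

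As $N^{1-\alpha}\le Z\le1$, one guess lies in $[Z,2Z)$. An ideal round succeeds by the end of that guess with probability at least $1-\varepsilon$. The first ideal selection has law $\pi$. By (4), the actual round agrees with it with probability at least $1-\zeta(\Gamma)-7\varepsilon$.

Replacing $c_i$ by $\hat c_i$ adds total variation at most $\varepsilon/\tau$. Lemma A.3 now bounds the total error by $\zeta(\Gamma)+O(\varepsilon)$. ∎

### A.4 Proofs of Theorem 2.3 and Proposition 4.1

Let $D_v^-$ be $D_v$ with the term $j=I$ removed from its numerator. Let $T$ be the first time at which $\pi_v(I)\ge1/2$. If $T=0$, then $D_T=1$. Otherwise, on events (i) and (ii) of Lemma A.4,
$$D_T=2D_T^-\le2e^2\max_{1\le k\le n}D^-_{v_k}.$$
For every $\Gamma'\ge1$, it follows that
$$\zeta(2e^2\Gamma')\le2\varepsilon+\sum_{k=1}^n\mathbb P\big(D^-_{v_k}>\Gamma'\big).\tag{5}$$

**Lemma A.5.** *Under random assignment and (P2), for every $v$ and every $\eta\in(0,1)$,*
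$$\mathbb P\big(D_v^->128\eta^{-4}\big)\le4\eta.$$

*Proof.* Keep the weights labelled and permute the centers. Then $c_I$ is uniform among the centers and independent of $I$. Given $(I,c_I,Y_v)$, the remaining assignment is uniform.

Put $\Psi=\sum_j\psi_j$, which is a function of $Y_v$ alone. The conditional mean of $\sum_{j\ne I}\pi_j\psi_j$ is at most $\Psi/(N-1)$. So with probability at least $1-\eta$,
$$\sum_{j\ne I}\pi_j\psi_j\le\frac{2\Psi}{N\eta}.\tag{6}$$

To bound the denominator, define
$$a_*=\sum_{j:\,w_j\le w_I}w_j,\qquad b_*=\sum_{j:\,\psi_j\le\psi_I}\psi_j.$$
The indices giving $a_*<\eta$ form an initial segment in the order of weights, and their total weight is less than $\eta$. The ratio $\pi_j/w_j$ increases with $w_j$, so their $\pi$-mass is also less than $\eta$.

Given $Y_v$ alone, the true center has posterior $\psi/\Psi$. The same initial-segment argument gives $\mathbb P(b_*<\eta\Psi)\le\eta$. Thus $a_*b_*\ge\eta^2\Psi$ with probability at least $1-2\eta$.

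We claim that, given $(I,c_I,Y_v)$, with probability at least $1-\eta$,
$$\sum_jw_j\psi_j\ge\frac{\eta\,a_*b_*}{32N}.\tag{7}$$
We always have $w_I\ge a_*/N$ and $\psi_I\ge b_*/N$. So if $w_I\ge a_*/2$ or $\psi_I\ge b_*/2$, the single term $w_I\psi_I$ proves (7).

Otherwise, consider
$$X=\sum_{j\ne I}w_j1\{w_j\le w_I\}\,\psi_j1\{\psi_j\le\psi_I\}.$$
Its conditional mean is
$$\mu=\frac{(a_*-w_I)(b_*-\psi_I)}{N-1}\ge\frac{a_*b_*}{4N}.$$
For a uniform permutation $\sigma$ of $M\ge2$ indices, the variance of $\sum_jx_jz_{\sigma(j)}$ is $\sum_j(x_j-\bar x)^2\sum_j(z_j-\bar z)^2/(M-1)$ [Hoeffding, 1951]. With $M=N-1$, this gives $\operatorname{Var}X\le2w_I\psi_I\mu$.

If $w_I\psi_I\ge\eta\mu/8$, the single term again proves (7). If not, Chebyshev's inequality gives $\mathbb P(X<\mu/2)\le\eta$. This proves the claim.

Combining (6), (7) and the bound on $a_*b_*$ proves the lemma. ∎

For Theorem 2.3, apply the lemma with $\eta=\varepsilon/(4n)$ and average (5) over assignments. This gives $\mathbb E\,\zeta(\Gamma)\le3\varepsilon$ for some $\Gamma=O((n/\varepsilon)^4)$. Rescale $\varepsilon$ and apply Theorem 2.2. ∎

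For Proposition 4.1(a), if $j\ne i$ and $v\le V$, then
$$\mathbb E_i\psi_j(v)=e^{v\langle c_i,c_j\rangle}\le e^{V\Delta^2/\log N}\le e^8(2/\varepsilon)^8.$$
Since $D_v^-\le2\sum_{j\ne I}\pi_j\psi_j$, Markov's inequality in (5) gives the result after rescaling $\varepsilon$.

For part (b), take $v=0$. Then $D_0=1$, and the modes with $\pi_i<\varepsilon/(2M)$ have total mass at most $\varepsilon$. ∎

### A.5 Proof of Theorem 2.4

Both parts use exchangeable weights with a uniformly random planted index $J$. The assumed guarantee therefore applies after averaging. Let $\hat J$ index the center nearest to the output. On instances with $\pi_J\ge0.99$, the guarantee and Lemma A.3 give $\mathbb P(\hat J=J)\ge0.87$.

**(a) Exact scores.** Put $b=2\sqrt{\log N}$ and $A=2b(100N)^{\tau^2}$. Use the unnormalized weights
$$\tilde w_j=b+g_j+A1\{j=J\},$$
where the $g_j$ are independent standard Gaussians. With probability at least $1-2/N$, all $|g_j|\le b$. The weights are then nonnegative, and
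$$\pi_J\ge\frac{A^\alpha}{A^\alpha+N(2b)^\alpha}\ge0.99.$$
Hence $\mathbb P(\hat J=J)\ge0.8$. On invalid inputs, we stop the algorithm after $Q$ queries and assign default values to undefined answers.

Each answer is determined by $d+1$ linear functionals of $\tilde w$, which we reveal to the algorithm. Orthonormalize them in the order of querying, dropping dependent ones. This gives adaptively chosen unit vectors $z_1,z_2,\dots\in\mathbb R^N$, at most $Q(d+1)$ in number.

Compare with the null experiment $A=0$, whose transcript is independent of $J$. Given the past and $J=j$, the next measurement is Gaussian with variance one in both experiments. The two means differ by $Az_{k,j}$. By the chain rule,
$$\frac1N\sum_j\mathrm{KL}\big(\mathbb P_{\rm null}\,\|\,\mathbb P_{J=j}\big)=\frac{A^2}{2N}\,\mathbb E_{\rm null}\sum_k|z_k|^2\le\frac{A^2Q(d+1)}{2N}.$$
Pinsker's and Jensen's inequalities give
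$$0.8\le\frac1N+\sqrt{\frac{A^2Q(d+1)}{4N}},$$
which proves (a).

**(b) Inexact scores.** Put $A=(100N)^{\tau^2}$ and $\tilde w_j=1+A1\{j=J\}$, so that $\pi_J\ge0.99$. Let $\nu^0$ and $m^0$ correspond to uniform weights. Then
$$m-m^0=\frac{A\nu_J^0}{1+A\nu_J^0}\,(c_J-m^0).$$
Consider the model that returns $m^0$ when $2A\nu_J^0\le\delta$, and $m$ otherwise. It is $\delta$-accurate. At each input, at most $2A/\delta$ values of $J$ violate the condition.

Run the algorithm on $m^0$, independently of $J$. The true run differs from this one with probability at most $2AQ/(\delta N)$. Therefore
$$0.87\le\frac1N+\frac{2AQ}{\delta N},$$
which proves (b). ∎

## B Related Work

**Temperature Control for Diffusion Models.** Earlier methods fall into three groups.

**(1) Rescaling** changes the score, the noise or the time argument [Ingraham et al., 2023, Xu et al., 2026, Li et al., 2026, Ni et al., 2026]. It adds no cost, but its analyses do not guarantee the tempered weights of a general mixture. Goyal and Yadav [2026] describe the discrepancy through posterior covariances and cumulants.

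**(2) Particle correction** targets the right law as the population grows [Skreta et al., 2025]. By Theorem 2.4(b), any implementation that tolerates denoiser errors of size $N^{-o(1)}$ needs $N^{1-\tau^2-o(1)}$ queries on our class.

**(3) Progressive retraining** fits new models at successive temperatures [Rissanen et al., 2025].

We know of no earlier training-free guarantee for correct tempered weights on this class with cost polylogarithmic in $N$.

**Score Oracles.** Moitra et al. [2026] study steering with exact scores and use the fact that linear tilts amount to shifted queries. We extend these tilts to imaginary values by polynomial extrapolation, whose stability is studied by Demanet and Townsend [2019]. Hiding a mode within the permitted score error, as in Theorem 2.4(b), also underlies the lower bounds of Xun and Price [2026]. Our commitment time is analogous to the collapse time of Biroli et al. [2024].

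**Sketching and Sparse Fourier Recovery.** The filters in Appendix A.2 adapt the hashing ideas of Goldreich and Levin [1989], Charikar et al. [2002] and Hassanieh et al. [2012]. Kalavasis et al. [2026] use high-dimensional sparse Fourier methods to learn mixtures from samples.

The special role of the exponent $2$ and the rate $N^{1-2/\alpha}$ are familiar from $\ell_\alpha$ sampling and moment estimation [Monemizadeh and Woodruff, 2010, Andoni et al., 2011]. Theorem 2.4(a) follows the Gaussian-spike arguments of Andoni et al. [2013] and Arias-Castro et al. [2013].

Streaming samplers multiply each coordinate by a random scale of their choice, which a score oracle does not allow. The first-appearance rule and Lemma A.5 show that a diffusion trajectory can play this role in every separated geometry, when the weights are randomly assigned.

## C Limitations

First, (A2) asks for far more accuracy than trained networks provide, including at inputs far from the data. Theorem 2.4(b) shows that some such requirement is unavoidable, although our factor $1/\Delta$ in the number of bits may not be. The results describe the information available in scores, and we do not claim a practical sampler.

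Second, the components are spherical Gaussians of equal width.

Third, for a fixed assignment outside Proposition 4.1, Theorem 2.2 is useful only when $\zeta(\Gamma)$ is small. We do not claim that this holds for every assignment.

Finally, the lower bounds concern the worst list of weights, and particular lists can be easier.
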